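# Global Contraction Control of Underactuated Polynomial Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally contracting closed loop forgets its initial state exponentially, with an overshoot bound independent of that state. For underactuated polynomial systems, however, existing designs give only sufficient conditions, often on bounded regions. In this article, we characterize when smooth time-invariant feedback achieves contraction on the whole state space, under a metric uniformly equivalent to the Euclidean one. We assume a constant input matrix, regularity of the controlled equilibria (including those at infinity), and a saturation condition on the leading tensor, which for odd degree is the tensor Kalman rank condition. A rate greater than $\beta$ is then attainable at a given equilibrium if and only if the linearization passes the Hautus test at rate $\beta$ and the branch of controlled equilibria through that point is unbounded. Three controller states suffice in every dimension. For almost every system formed by a linear term and a homogeneous term of odd degree at least three, every rate is attainable with one input, and by static feedback with four inputs. For full-rank orthogonally decomposable systems of odd degree, every rate is attainable exactly when the linearization is controllable. The results concern existence, and we do not estimate the overshoot.

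## I. Introduction

Contraction theory studies the convergence of trajectories toward one another [2]. Its strongest guarantees arise when the contraction inequality holds everywhere under a uniformly bounded metric. The flow is then globally Lipschitz with an exponentially decaying constant. Control contraction metrics [3] and incremental backstepping [4] give such guarantees when a suitable metric or a triangular structure is available. They do not determine which plants can be made contracting.

For polynomial systems, metrics can be sought by sum-of-squares programming [5], and tensor methods give stabilizing controllers with explicit regions of attraction [6], [7]. Mao, Dong, and Chen [1] use orthogonally decomposable (odeco) tensors to design linear contracting feedback on regions where the modal rates are bounded. They observe that differences among these rates allow fewer actuators than modes. In their exact odeco control example, the certified rate is limited by the need to stay in a small box. This raises the question of whether a few actuators can produce contraction on the whole space, and at what rate.

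Open-loop theory suggests that they might. Homogeneous systems of odd degree are controllable exactly when a Kalman-type tensor rank condition holds [8], [9], and a related saturation condition applies to quadratic systems [10]. Controllability leads to asymptotic stabilization by discontinuous feedback [11] or, under further conditions, by time-varying feedback [12]. Continuous time-invariant feedback faces topological obstructions [13], [14], and controller states help in some cases [15] but not in others [16]. These results give no incremental estimate that is uniform over the state space.

In this article, we give a necessary and sufficient condition for global contraction of saturating, regular polynomial systems by time-invariant feedback (Theorem 1). To our knowledge, it is the first such characterization for this class. The attainable rate is determined by the linearization at the target, and the only further obstruction is a bounded branch of controlled equilibria. The construction combines the large excursions of [8], [10], corrugations from convex integration [17], and second-order averaging [18]. Its main new ingredient is a two-state clock driven by the motion of the plant. The clock generates the required oscillations without adding a neutral phase direction, which would destroy contraction.

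Section II fixes the setting. Section III states the characterization and proves necessity. Section IV constructs the controllers, and Section V treats odd and odeco systems. Section VI gives examples, and Section VII lists open questions.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\alpha(\cdot)$ for the spectral abscissa. Smooth means $C^\infty$. The derivative of a function $\phi$ along a vector field $G$ is $G\phi$. The letters $c,C$ denote positive constants that may change between lines. Cutoffs are smooth and take values in $[0,1]$. We use the mod 2 degree and the parametric transversality theorem as in [19].

### A. Tensors and Controlled Equilibria

Consider
$$\dot x=f(x)+Bu,\qquad f(x)=\mathscr Ax^{d}+\text{terms of degree less than }d, \tag{1}$$
where $x\in\mathbb R^n$, $f$ is polynomial, and $B$ has full column rank $m$ with $1\le m<n$. Here $\mathscr Ax^d$ is the homogeneous vector field defined by a tensor $\mathscr A$ of order $k=d+1\ge3$. The tensor is full-rank odeco if $\mathscr Ax^d=\sum_{r=1}^n\lambda_r(u_r^\top x)^du_r$ with orthonormal $u_r$ and nonzero $\lambda_r$.

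**Definition 1.** Let $\mathcal W_0=\operatorname{im}B$. Let $\mathcal W_{j+1}$ be the largest subspace contained in the convex cone of finite sums $w_0+\sum_{i\geq 1}\mathscr Aw_i^d$ with all $w_i\in\mathcal W_j$. System (1) is *saturating* if $\mathcal W_n=\mathbb R^n$.

For odd $d$, the cone is itself a subspace, and saturation is the rank condition of [8], [9]. Let $\Pi_j$ be the orthogonal projector onto $\mathcal W_j^\perp$.

**Definition 2.** The set of *controlled equilibria* is $\mathcal E=\{x:\Pi_0f(x)=0\}$. Its connected components are called *branches*. System (1) is *regular* if $\operatorname{rank}[Df(x)\ \ B]=n$ on $\mathcal E$, and the homogeneous system $\dot x=\mathscr Ax^d+Bu$ satisfies the same condition at its nonzero controlled equilibria.

The map $x\mapsto(x,1)/\langle x\rangle$ identifies $\mathbb R^n$ with the interior of a closed hemisphere $\mathbb H$. For a vector field $V$, put $\widehat V=V/\langle x\rangle^d$. Then $\widehat f$ is the restriction to $\mathbb H$ of the homogenization of $f$. Let $\overline{\mathcal E}\subset\mathbb H$ be the zero set of $\Pi_0\widehat f$. For a regular system, Euler's identity shows that zero is a regular value of $\Pi_0\widehat f$ on both $\mathbb H$ and $\partial\mathbb H$. Hence $\overline{\mathcal E}$ is a compact $m$-manifold with boundary $\overline{\mathcal E}\cap\partial\mathbb H$.

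### B. Global Contraction

A controller with $q\ge0$ states is a smooth law
$$u=U(x,\theta),\qquad\dot\theta=\Theta(x,\theta),\qquad\theta\in\mathbb R^q.$$
Write the closed loop as $\dot X=G(X)$ with $X=(x,\theta)$. For a metric $M$, let $\mathcal L_GM=\dot M+DG^\top M+M\,DG$, where $\dot M$ is the derivative along $G$.

**Definition 3.** Let $\beta>0$. System (1) is *$\beta$-contractible at $x^\star$* if some closed loop has an equilibrium $X^\star=(x^\star,\theta^\star)$ and a smooth metric satisfying
$$c_1I\preceq M\preceq c_2I,\qquad\mathcal L_GM\preceq-2\beta'M\quad\text{on }\mathbb R^{n+q}$$
for some $c_1,c_2>0$ and $\beta'>\beta$.

This is the contraction notion of [1], imposed on the whole closed-loop state space. Every solution of the variational equation then satisfies
$$|\delta X(t)|\le\sqrt{c_2/c_1}\,e^{-\beta't}|\delta X(0)|. \tag{2}$$
Taking $\delta X=\dot X$ shows that solutions are forward complete. Differences of solutions therefore obey the same bound.

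## III. Characterization of Global Contraction

Fix $x^\star\in\mathcal E$ and $J=Df(x^\star)$. The Hautus test at rate $\beta$ is
$$\operatorname{rank}[sI-J\ \ B]=n\quad\text{whenever }\operatorname{Re}s\ge-\beta. \tag{3}$$

**Theorem 1.** *Let (1) be saturating and regular, and let $\beta>0$. The following statements are equivalent.*

1. *The system is $\beta$-contractible at $x^\star$.*
2. *The system is $\beta$-contractible at $x^\star$ with two controller states if $m\ge2$, and with three if $m=1$.*
3. *Condition (3) holds, and the branch through $x^\star$ is unbounded.*

The second statement trivially implies the first. Proposition 1 below shows that the first implies the third. Propositions 2 and 3 together show that the third implies the second.

### A. Fundamental Limitations

**Proposition 1.** *If (1) is $\beta$-contractible at $x^\star$, then (3) holds. If (1) is also regular, then the branch through $x^\star$ is unbounded.*

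*Proof.* The contraction inequality at $X^\star$ gives $\alpha(DG(X^\star))<-\beta$. If $v\neq0$, $v^*J=sv^*$, and $v^*B=0$, then $(v^*,0)$ is a left eigenvector of $DG(X^\star)$ with eigenvalue $s$. This proves (3).

Every solution converges to $X^\star$. Integrating (2) with $\delta X=\dot X$ gives
$$|X-X^\star|\le C|G(X)|. \tag{4}$$
Suppose that the branch $\mathcal N$ through $x^\star$ is bounded. It is then a compact $m$-manifold without boundary, contained in a closed ball $\mathcal B$ centered at $x^\star$. Write $G=(\Pi_0f(x),\Gamma(x,\theta))$, where $\Gamma$ takes values in $\mathcal W_0\times\mathbb R^q$. Since $\Pi_0f$ is bounded on $\mathcal B$, (4) confines the zeros of $\Gamma$ in $\mathcal B\times\mathbb R^q$ to $|\theta|<R$ for some $R$. Consequently, the maps
$$\Gamma_s(x,\theta)=\Gamma(x^\star+s(x-x^\star),\theta),\qquad0\le s\le1,$$
on the $(m+q)$-manifold $\mathcal N\times\{|\theta|\le R\}$ have no boundary zeros. They therefore have the same mod 2 degree at zero.

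The only zero of $\Gamma_1$ is $X^\star$, and it is nondegenerate because $DG(X^\star)$ is invertible. Thus $\Gamma_1$ has degree one. The map $\Gamma_0$ does not depend on $x$, so its image has measure zero and its degree is zero. This is a contradiction. ∎

The argument is in the spirit of [13], [14]. The growth bound (4) comes from the uniform metric, and it makes the obstruction apply to controllers of every order.

### B. Feedback with a Single Equilibrium

**Definition 4.** A *$\beta$-seed at $x^\star$* is a continuous vector field $F$ with $F-f\in\mathcal W_0$ such that:

- $\widehat F$ extends continuously to $\mathbb H$ and vanishes only at $x^\star$;
- $F$ is smooth near $x^\star$, and $\alpha(DF(x^\star))<-\beta$.

A seed may have periodic orbits or finite escape times. Away from $x^\star$, only zeros are excluded.

**Proposition 2.** *Suppose that (1) is regular, (3) holds, and the branch through $x^\star$ is unbounded. Then a $\beta$-seed exists.*

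*Proof.* Choose $u^\star$ with $f(x^\star)+Bu^\star=0$ and $K$ with $\alpha(J-BK)<-\beta$. Put $F_0=f+Bu^\star-BK(x-x^\star)$ and $v=(I-\Pi_0)\widehat F_0$. Let $\mathcal N$ be the component of $\overline{\mathcal E}$ through $x^\star$. It has nonempty boundary. On a small closed disc $\mathcal D\subset\mathcal N$ around $x^\star$, the map $v$ equals $\widehat F_0$ and vanishes only at $x^\star$.

We extend $v|_{\mathcal D}$ to a map $\overline{\mathcal E}\to\mathcal W_0$ without further zeros. On the other components, use a nonzero constant. If $m=1$, then $\mathcal N$ is an interval, and we extend by constants. If $m\ge2$, Hopf's extension theorem [20] applies. It states that a map from a subcomplex of an $m$-complex to $S^{m-1}$ extends whenever the $m$th relative integral cohomology vanishes. Here
$$H^m(\mathcal N\setminus\operatorname{int}\mathcal D,\partial\mathcal D)\cong H^m(\mathcal N)=0,$$
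because $\mathcal N$ is connected with nonempty boundary.

By Tietze's theorem, extend $v$ further to $\mathbb H$, keeping its original values near $x^\star$. Then $F=\Pi_0f+\langle x\rangle^dv$ is a $\beta$-seed. ∎

## IV. Construction of Contracting Controllers

We call $\dot x-f(x)$ the *virtual input* of a vector field in $(x,\theta)$. The field is a closed loop of (1) exactly when its virtual input lies in $\mathcal W_0$. We start from a contracting field with an unrestricted virtual input and deform it into a closed loop.

In Lemmas 1–4, system (1) is saturating, $m\ge2$, and $F$ is a $\beta$-seed. An affine change of coordinates preserves these properties and gives $x^\star=0$ and $DF(0)+DF(0)^\top\prec-2\beta I$. By approximating $(I-\Pi_0)\widehat F$ uniformly away from the origin, we may assume that $\widehat F$ is smooth on $\mathbb H$.

### A. Weighted Fields

Take $\theta\in\mathbb C\cong\mathbb R^2$, and put
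$$\tau=\theta/\langle x\rangle,\qquad\omega=\langle x\rangle^{d-1}.$$
A smooth function of $(x,\tau)$ has *order $l$* if each derivative $\partial_x^a\partial_\tau^b$ is $O(\langle x\rangle^{l-|a|})$, uniformly for bounded $\tau$. Additional periodic arguments are treated like $\tau$. Smooth functions on $\mathbb H$ have order zero.

A *field* $G=(g,h)$ is a system $\dot x=g$, $\dot\tau=h$ with $g$ of order $d$ and $h$ of order $d-1$. The operation $\phi\mapsto G\phi/\omega$ preserves orders. Define
$$\|G\|_*=\max_{|a|+|b|\le1}\ \sup_{x,\ |\tau|\le5}\langle x\rangle^{|a|-d}\left(|\partial_x^a\partial_\tau^bg|+\langle x\rangle|\partial_x^a\partial_\tau^bh|\right).$$

A map $\psi=(\psi_x,\psi_\tau)$ is *tame* if it is the identity for $|\tau|\ge5$, its components have orders one and zero, and both $\langle\psi_x\rangle/\langle x\rangle$ and $\det D\psi$ are bounded away from zero. Such a map is a proper local diffeomorphism of $\mathbb R^{n+2}$, hence a diffeomorphism. By Cramer's rule, its inverse is tame.

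A field is *strictly contracting* if it vanishes at $(x,\tau)=(0,6)$ and has a metric $M$, written in the coordinates $X=(x,\theta)$ with entries of order zero, such that
$$c_1I\preceq M\preceq c_2I,\qquad\mathcal L_GM\preceq-2(\beta+c\omega)M. \tag{5}$$
Two operations preserve this property.

- **(P1)** Pushing forward by a tame map. Each $X$-derivative lowers the order by one. Hence the $X$-Jacobians of the map and its inverse have order zero, and the transported metric satisfies (5).
- **(P2)** Adding a field $R$ that vanishes for $|\tau|\ge5$ and has sufficiently small $\|R\|_*$. Indeed, $|\mathcal L_RM|\le C\|R\|_*\omega$.

Neither operation changes $G$ or $M$ for $|\tau|\ge5$.

### B. A Contracting Model

**Lemma 1.** *There is a strictly contracting field such that $g=F(x)$ for $|\tau|\ge2$, $\operatorname{Re}h(0,\tau)>0$ for $|\tau|\le5$, and $|g|/\langle x\rangle^d$ is bounded away from zero on $|x|\ge\delta$ for every $\delta>0$.*

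*Proof.* Choose $\delta_0$ so that $DF+DF^\top\prec-2\beta I$ on $|x|\le2\delta_0$. Let $\varphi$ be smooth and nondecreasing, zero exactly on $[0,\delta_0]$, with $\varphi(s)=s^{d-1}$ for large $s$. The Jacobian of $\varphi(|x|)x$ is symmetric and at least $\varphi(|x|)I$. For large $\Lambda_0$, the field $g_0=F-\Lambda_0\varphi(|x|)x$ therefore satisfies
$$Dg_0+Dg_0^\top\preceq-2(\beta+c\omega)I.$$
Integrating along rays shows that $\widehat g_0$, which is smooth on $\mathbb H$, vanishes only at the origin.

Deform $\mathbb H$ radially into $|x|<\delta_0$, fixing a neighborhood of the origin and sending no other point to the origin. Composing $\widehat g_0$ and $\widehat F$ with this deformation joins both to the same map. We obtain a smooth family $\widehat g_\sigma$ on $\mathbb H$ whose members vanish only at the origin and equal $\widehat F$ near it. Parametrize it so that $g_\sigma=g_0$ for $\sigma\le1$ and $g_\sigma=F$ for $\sigma\ge2$.

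In the coordinates $X$, define
$$Z=(g_{|\tau|}(x),0),\quad Y_a=(0,-\langle X\rangle^a\theta),\quad r=\frac{\langle x\rangle}{\langle X\rangle},\quad p=1-r^2,\quad M=e^{-4d^2r}I.$$
For a vector field $V$, put
$$Q_V=\tfrac12e^{4d^2r}\delta X^\top(\mathcal L_VM)\delta X=\delta X^\top DV\,\delta X-2d^2(Vr)|\delta X|^2.$$
Let $0\le a\le d$. We have $Y_ar=\langle X\rangle^arp$ and $|\theta||x|/\langle X\rangle^2\le r\sqrt p$. Young's inequality gives
$$\delta X^\top DY_a\,\delta X\le\tfrac12\langle X\rangle^a\left(-|\delta\theta|^2+d^2rp|\delta x|^2\right),$$
and hence
$$Q_{Y_a}\le-\langle X\rangle^a\left(\tfrac12|\delta\theta|^2+rp|\delta X|^2\right). \tag{6}$$
Next, $|DZ|\le C\omega$ and $|Zr|\le C\omega rp$. Moreover, $Z=(g_0,0)$ for $|\tau|\le1$, while $p\ge1/2$ elsewhere. Thus
$$Q_Z\le-(\beta+c\omega)|\delta x|^2+C\omega p|\delta X|^2.$$
Since $\langle X\rangle^{d-1}r\ge\omega$, the field $G_0=Z+\Lambda Y_{d-1}$ satisfies (5) and $G_0r\ge\omega rp$ for large $\Lambda$.

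Finally, use $\theta+6\chi(x)$ as the new controller coordinate. Here $\chi$ is a cutoff with $\chi(0)=1$, supported in a ball where all $g_\sigma$ equal $F$. This change preserves (5) and the stated properties of $g$, and moves the equilibrium to $(0,6)$. Afterwards, $h(0,\tau)$ is a positive multiple of $6-\tau$. ∎

### C. A Clock Driven by the Plant

We next change the controller coordinate so that it never stops in a region containing all inadmissible virtual inputs. This step uses the absence of zeros of $g$ away from $x=0$.

**Lemma 2.** *There is a strictly contracting field with $g=F(x)$ for $|\tau|\ge3$ and $|h|\ge c\omega$ for $|\tau|\le4$.*

*Proof.* We first construct a smooth map $\gamma:\mathbb C\times\mathbb R/\mathbb Z\to\mathbb C\setminus\{0\}$ with
$$\gamma(0,s)=1,\qquad\int_0^1\gamma(z,s)\,ds=1+z. \tag{7}$$
Take $\gamma=\mu(z,s)\exp(ia_0(z)+ia_1(z)\cos2\pi s)$ with $\mu>0$. The real function $a_0$ equals $\arg(1+z)$ for $|z|\le1/2$. The function $a_1$ takes values in $[0,2]$, vanishes at zero, and equals $2$ for $|z|\ge1/4$.

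For $|z|<1/2$, use $\mu=|1+z|/J_0(a_1)$, where the Bessel function $J_0$ is positive on $[0,2]$. For $|z|>1/4$, the exponential sweeps an arc longer than $\pi$. The means attainable with positive weights then form a dense convex subset of $\mathbb C$, which is all of $\mathbb C$. A weight that works at one $z$ extends smoothly to nearby $z$ by adding a small combination of two fixed functions of $s$. The constraints on $\mu$ are convex, so a partition of unity in $z$ gives (7).

Now take the field of Lemma 1 and work on $|\tau|\le5$. Let $\chi(x)$ be a cutoff equal to one near zero, supported in a closed ball on which $\operatorname{Re}h>0$. Then $\Phi_0=\chi h/\omega+1-\chi$ is bounded away from zero, and $h/\omega-\Phi_0$ vanishes near $x=0$. Put
$$\phi_j=x_j/\langle x\rangle\ \ (j\le n),\qquad\phi_{n+1}=\log\langle x\rangle,\qquad v_j=G\phi_j/\omega.$$
The $v_j$ have order zero. The $j$th component of $g/\langle x\rangle^d$ is $v_j+\phi_jv_{n+1}$, so $\max_j|v_j|\ge c$ on the support of $h/\omega-\Phi_0$. A partition of unity in the variables $v_j$ gives
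$$h/\omega-\Phi_0=z_1+\dots+z_{n+1},$$
where $z_j$ has order zero and is supported in $\{|v_j|\ge c/2\}$.

For $j=1,\dots,n+1$, define successively
$$\Gamma_j(s)=\Phi_{j-1}\gamma(z_j/\Phi_{j-1},s),\qquad\Phi_j=\Gamma_j(N_j\phi_j),$$
$$T_j=\frac1{N_jv_j}\int_0^{N_j\phi_j}\bigl(\Gamma_j(s)-\Phi_{j-1}-z_j\bigr)\,ds.$$
By (7), the integrand has mean zero and vanishes where $z_j=0$. Thus $\Phi_j$ and $T_j$ have order zero. Since $\phi_j$ does not depend on $\tau$,
$$|T_j|+|\partial_\tau T_j|=O(N_j^{-1}),\qquad GT_j/\omega=\Phi_j-\Phi_{j-1}-z_j+O(N_j^{-1}).$$
The constants may depend on $N_1,\dots,N_{j-1}$, but not on $N_j$. By induction and compactness, $|\Phi_j|$ has positive upper and lower bounds independent of all the $N_i$.

Choose the $N_j$ large in succession, and let $T=\sum_jT_j$. Then $|T|+|\partial_\tau T|$ is arbitrarily small, and $(h+GT)/\omega$ is arbitrarily close to $\Phi_{n+1}$. Multiply $T$ by a fixed cutoff in $\tau$ that equals one on $|\tau|\le9/2$ and is supported in $|\tau|<5$. The map $(x,\tau)\mapsto(x,\tau+T)$ is tame, and (P1) gives the required field. ∎

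### D. Localization of the Virtual Input

The direction of $h$ depends on $x$, whereas the last step needs a scalar clock that advances for every $x$. We obtain one by concentrating the inadmissible virtual input in small discs.

**Lemma 3.** *There are a strictly contracting field and finitely many disjoint open discs in $|\tau|<4$ with the following properties.*

1. *We have $g=F(x)$ for $\tau$ outside a compact subset of their union.*
2. *Each disc, with center $\tau_0$, has a coordinate $\zeta=e(x)(\tau-\tau_0)$ in which $\operatorname{Re}\dot\zeta\ge c\omega$. Here $|e|=1$ and $e$ has order zero.*

*Proof.* Consider the triangular lattice of unit spacing in $\mathbb C$. Any line meets one family of lattice rows at an angle between $30^\circ$ and $60^\circ$. Hence every segment of length three passes within $\sqrt3/4<0.44$ of a lattice point. Let $\kappa\ge0$ be smooth and lattice periodic, positive within distance $0.44$ of the lattice, and supported within distance $0.45$.

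Take the field of Lemma 2 and put $\nu=h/\omega$. Let $a(x,\tau,\vartheta)$ have order one, be lattice periodic in $\vartheta$, and vanish for $|\tau|\ge3$. Define
$$\mathcal Sa=\int_0^\infty a(x,\tau,\vartheta-t\nu)\exp\Bigl(-\int_0^t\kappa(\vartheta-t'\nu)\,dt'\Bigr)dt.$$
Since $c\le|\nu|\le C$ on $|\tau|\le4$, the exponential decays at a uniform exponential rate in $t$. Differentiation introduces only polynomial factors in $t$. Thus $b=\mathcal Sa$ has order one, vanishes for $|\tau|\ge3$, and solves $\nu\cdot\nabla_\vartheta b+\kappa b=a$.

With $G$ acting at fixed $\vartheta$, set
$$b_1=\mathcal S\bigl((F-g)/\omega\bigr),\qquad b_2=\mathcal S\bigl((DF\,b_1-Gb_1)/\omega\bigr).$$
For small $\rho>0$, define the tame map
$$\psi_x=x+\rho b_1(x,\tau,\tau/\rho)+\rho^2b_2(x,\tau,\tau/\rho),\qquad\psi_\tau=\tau.$$
The chain rule and Taylor's formula give
$$G\psi_x=F(\psi_x)-\omega\,\kappa(\tau/\rho)(b_1+\rho b_2)+\rho^2E_\rho(x,\tau,\tau/\rho),$$
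where $E_\rho$ has order $d$ uniformly in $\rho$ and vanishes for $|\tau|\ge3$. The field $R=(-\rho^2(\partial_x\psi_x)^{-1}E_\rho,0)$ satisfies $\|R\|_*=O(\rho)$. By (P1) and (P2), $(g',h')=\psi_*(G+R)$ is strictly contracting for small $\rho$. Moreover, $g'=F(x)$ wherever $\kappa(\tau/\rho)=0$ or $|\tau|\ge3$.

Take the discs of radius $\rho/2$ centered at the points $\tau_0$ of the scaled lattice with $|\tau_0|\le7/2$. On such a disc, uniformly in $\rho$,
$$|g'|\le C\langle x\rangle^d,\qquad h'(x,\tau)=h(x,\tau_0)+O(\rho\omega).$$
With $e(x)=|h(x,\tau_0)|/h(x,\tau_0)$, we obtain $\dot\zeta=|h(x,\tau_0)|+O(\rho\omega)$. This proves the second property for small $\rho$. ∎

### E. Elimination of the Virtual Input

Fix one disc $\mathcal D$ and use the coordinates $(x,\zeta)$, writing $h$ for $\dot\zeta$. This change preserves orders, concentric discs, and tameness of maps supported over the disc. It alters $\|\cdot\|_*$ by a bounded factor.

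**Lemma 4.** *Suppose that $\operatorname{Re}h\ge c\omega$ and $g-f\in\mathcal W_{j+1}$ on $\mathbb R^n\times\mathcal D$, and that $g=F$ for $\zeta$ near $\partial\mathcal D$. For every $\varepsilon>0$, there are a field $R$ with $\|R\|_*<\varepsilon$ and a tame map $\psi$ such that $\psi_*(G+R)$ satisfies the same hypotheses with $\mathcal W_j$ in place of $\mathcal W_{j+1}$. For $\zeta$ outside a compact subset of $\mathcal D$, we have $R=0$ and $\psi=\mathrm{id}$.*

*Proof.* We realize the missing directions by brief excursions along $\mathcal W_j$, and set the duration of each excursion through the speed of the clock.

*Step 1: Excursions.* Expand $\Pi_j(g-f)/\langle x\rangle^d$ in a basis of $\mathcal W_{j+1}\cap\mathcal W_j^\perp$. Write each coefficient $\mu$ as $(\mu+C\chi(\zeta))-C\chi(\zeta)$, with a compactly supported cutoff $\chi$ that makes both terms nonnegative. By Definition 1, each basis vector and its negative are sums of vectors $\Pi_j\mathscr Aw^d$ with $w\in\mathcal W_j$.

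Next, the sets $\{\ell>\langle x\rangle/(n+1)\}$ with $\ell\in\{1,\pm x_1,\dots,\pm x_n\}$ define an open cover of $\mathbb H$. A subordinate partition of unity writes $\langle x\rangle^d$ as a combination of the $\ell^d$ with nonnegative coefficients of order zero. Altogether,
$$\Pi_j(g-f)=\Pi_j\sum_{i=1}^P\mu_i\,\mathscr A(\ell_i(x)w_i)^d, \tag{8}$$
where $w_i\in\mathcal W_j$, the $\ell_i$ are affine, and the $\mu_i\ge0$ have order zero. All $\mu_i$ vanish for $\zeta$ outside a compact set $\mathcal K\subset\mathcal D$.

Let $\mathcal G$ be the group of orientation-preserving affine maps $\Psi$ with $\Pi_j\Psi x=\Pi_jx$. As a manifold, it is the product of $GL^+(\mathcal W_j)$ and a vector space, so it is connected. For large $S$, put
$$\Psi_ix=Q_ix+S\ell_i(x)w_i.$$
Here $Q_i$ is either the identity or the reflection along a direction in $\mathcal W_j\cap w_i^\perp$, whichever gives $\Psi_i\in\mathcal G$. Such a direction exists because $\dim\mathcal W_j\ge2$. Coefficientwise,
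$$S^{-d}f(\Psi_ix)=\mathscr A(\ell_i(x)w_i)^d+O(S^{-1}). \tag{9}$$

Choose a smooth path $\Upsilon:[0,P]\to\mathcal G$ with $\Upsilon(0)=\mathrm{id}$ and $\Upsilon(i)=\Psi_i$. Choose a smooth $\sigma:\mathbb R/\mathbb Z\to[0,P]$ equal to $i$ on an interval $I_i$, for each $i=0,\dots,P$. Let $\chi_1,\chi_2$ be cutoffs compactly supported in $\mathcal D$, with $\chi_1=1$ on $\mathcal K$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$. Put $\Psi_{\zeta,s}=\Upsilon(\chi_1(\zeta)\sigma(s))$.

*Step 2: Durations.* Let $\varpi_i(s)$ be a smooth probability density supported in $I_i$, and define
$$\varpi=1-\chi_2+\chi_2\bigl(\delta+(1-\delta)\varpi_0\bigr)+S^{-d}\sum_{i=1}^P\mu_i(\varpi_i-\varpi_0).$$
This function has mean one in $s$. It is at least $\delta$ when $S$ is large and $0<\delta\le1/2$. With $\xi=(x,\zeta)$, set
$$V(\xi,s)=\bigl((I-\Pi_j)g+\Pi_jf(\Psi_{\zeta,s}x),\ h/\varpi\bigr),\qquad\overline V=\int_0^1\varpi V\,ds.$$
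Outside $\operatorname{supp}\chi_2$, we have $V=G$. Moreover,
$$\int_0^1\varpi f(\Psi_{\zeta,s}x)\,ds=f+S^{-d}\sum_i\mu_i\bigl(f(\Psi_ix)-f\bigr)+\delta\int_0^1\bigl(f(\Psi_{\zeta,s}x)-f\bigr)ds.$$
By (8) and (9), choosing first $S$ large and then $\delta$ small gives $\|\overline V-G\|_*<\varepsilon/2$.

Let $\phi=\operatorname{Re}\zeta$ and $V_N(\xi)=V(\xi,N\phi)$. The tame map $\psi_2(\xi)=(\Psi_{\zeta,N\phi}x,\zeta)$ preserves $\Pi_jx$ and $\zeta$. Hence $\psi_{2*}V_N$ satisfies $\Pi_j\dot x=\Pi_jf(x)$ and $\dot\phi\ge c\omega$, as required.

*Step 3: Averaging.* It remains to conjugate $V_N$ to a field close to $\overline V$. Let $V$ act at fixed $s$, so that $V\phi=\operatorname{Re}h/\varpi$. Define $b_1$ and $b_2$, vanishing at $s=0$, by
$$\partial_sb_1=\frac{\overline V-V}{V\phi},\qquad\partial_sb_2=\frac{D\overline V\,b_1-Vb_1+V'}{V\phi},\qquad V'=\int_0^1\varpi\,(Vb_1-D\overline V\,b_1)\,ds.$$
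Both derivatives have mean zero. Thus $b_1$ and $b_2$ are periodic, their components have orders one and zero, and they vanish outside $\operatorname{supp}\chi_2$. Put
$$\psi_1(\xi)=\xi+N^{-1}b_1(\xi,N\phi)+N^{-2}b_2(\xi,N\phi).$$
In the norm $|\delta x|/\langle x\rangle+|\delta\zeta|$, we have $D\psi_1=I+\partial_sb_1\otimes d\phi+O(N^{-1})$. Its determinant is
$$\overline V\phi/V\phi+O(N^{-1})=\varpi+O(N^{-1}).$$
For large $N$, the map $\psi_1$ is therefore tame, and $D\psi_1^{-1}$ is bounded in this norm uniformly in $N$. The chain rule and Taylor's formula give
$$D\psi_1\,V_N=(\overline V+N^{-1}V')\circ\psi_1+N^{-2}E_N(\xi,N\phi),$$
where the components of $E_N$ have orders $d$ and $d-1$ uniformly in $N$. One differentiation costs at most a factor $N$, so $\|\psi_{1*}V_N-\overline V\|_*=O(N^{-1})$. For large $N$, take $R=\psi_{1*}V_N-G$ and $\psi=\psi_2\circ\psi_1^{-1}$. ∎

**Proposition 3.** *If (1) is saturating and has a $\beta$-seed at $x^\star$, then it is $\beta$-contractible at $x^\star$. Two controller states suffice if $m\ge2$, and three if $m=1$.*

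*Proof.* Let $m\ge2$. Start from Lemma 3 and apply Lemma 4 in each disc for $j=n-1,\dots,0$. In each of these finitely many steps, choose $\varepsilon$ small enough for (P2). The resulting field is strictly contracting and has $g-f\in\mathcal W_0$ everywhere. It is the closed loop of a smooth controller with $U=(B^\top B)^{-1}B^\top(g-f)$. Since $\omega\ge1$, (5) gives Definition 3.

If $m=1$, append a controller state $x_0$ with $\dot x_0=u_0$. The enlarged system has two inputs and is saturating. It has the $\beta$-seed
$$\bigl(F(x),\,-(\beta+1)\langle(x,x_0)\rangle^{d-1}x_0\bigr).$$
Indeed, its first normalized component is $\widehat F(x)(\langle x\rangle/\langle(x,x_0)\rangle)^d$, which extends continuously. At infinity, this component vanishes only on the $x_0$-axis, where the second does not. The first case now applies. ∎

This completes the proof of Theorem 1. Proposition 3 does not require regularity. Near the equilibrium, the input agrees with that of the seed. Under the equivalent conditions of Theorem 1, any linear gain with $\alpha(J-BK)<-\beta$ therefore extends to a globally contracting controller.

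### F. Static Feedback

Two actuated plant coordinates can replace the controller states. For $m\ge4$, an affine change of coordinates and a preliminary feedback bring (1) to the form
$$\dot x=f_1(x,y)+B_1u_1,\qquad\dot y=u_2,\qquad y\in\mathbb R^2, \tag{10}$$
with $\operatorname{rank}B_1=m-2$ and the target at the origin. The *reduced system* is $\dot x=f_1(x,0)+B_1u_1$.

**Proposition 4.** *Let $m\ge4$. If the reduced system is saturating and has a $\beta$-seed at the origin, then (10) is $\beta$-contractible at the origin by smooth static feedback.*

*Proof.* Apply the preceding construction to the reduced system, and undo the shift of $\theta$ in Lemma 1. The closed loop $G$ vanishes at $X=0$ and satisfies (5). For $|\tau|\ge11$, we have $G=G_0$ and $M=e^{-4d^2r}I$. We first raise the rate in (5) to $\beta+c\langle X\rangle^{d-1}$ by adding a multiple of $Y=Y_d$.

On the band $12\le|\tau|\le15$, let $e=Y/|Y|$ and $a=dr/dr(e)$. The metric
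$$|\delta X-a(\delta X)e|^2+a(\delta X)^2$$
has order zero, is uniformly positive, and makes $Y$ orthogonal to the level sets of $r$. Using a cutoff in $|\tau|$, blend it with $M$ to obtain a metric $M_1$. We arrange that $M_1$ equals the new metric on $13\le|\tau|\le14$ and equals $M$ outside $12.5\le|\tau|\le14.5$.

Put $M_2=e^{-Aw(r)}M_1$, where $w$ is smooth and nondecreasing, with $w'>0$ exactly on the open band. On the band,
$$Gr\ge c\omega,\quad|\mathcal L_GM_1|\le C\omega,\qquad Yr\ge c\langle X\rangle^d,\quad|\mathcal L_YM_1|\le C\langle X\rangle^d.$$
For large $A$, the pair $(G,M_2)$ therefore satisfies (5). Using (6) where $M_1=M$, we also get $\mathcal L_YM_2\preceq-\langle X\rangle^{d-1}M_2$ for $|\tau|\ge12$.

Let $\chi(r)$ be a nonincreasing cutoff that equals zero for $|\tau|\le13$ and one for $|\tau|\ge14$. Where $\chi'\ne0$, the vector $M_2Y$ is a positive multiple of $\nabla r$. Hence
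$$\mathcal L_{\chi Y}M_2=\chi\mathcal L_YM_2+\chi'\bigl(\nabla r\,Y^\top M_2+M_2Y\,\nabla r^\top\bigr)\preceq\chi\mathcal L_YM_2.$$
Thus $G+\chi Y$ contracts under $M_2$ at the pointwise rate $\beta+c\langle X\rangle^{d-1}$. Also, $|\nabla M_2|\le C/\langle X\rangle$ everywhere.

Implement this controller in (10) by setting $\theta=y/\varepsilon$ and using $u_2$ to assign $\dot\theta$. The closed loop is $G+\chi Y+\Delta$, where $\Delta=(f_1(x,\varepsilon\theta)-f_1(x,0),0)$. For $\varepsilon\le1$,
$$\Delta(0)=0,\qquad|\Delta|+\langle X\rangle|D\Delta|\le C\varepsilon\langle X\rangle^d.$$
Therefore $|\mathcal L_\Delta M_2|\le C\varepsilon\langle X\rangle^{d-1}$, which the contraction margin absorbs for small $\varepsilon$. ∎

## V. Odd and Odeco Systems

We now apply these results to the two model classes of [1], for tensors of even order. In both cases, the linearization alone decides the outcome under the hypotheses below.

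**Proposition 5.** *Let $d\ge3$ be odd.*

1. *If $f(-x)=-f(x)$ and (1) is saturating and regular, then (1) is $\beta$-contractible at the origin if and only if (3) holds.*
2. *Fix $B$. For Lebesgue almost every $(L,\mathscr A)$, the system $\dot x=Lx+\mathscr Ax^d+Bu$ is $\beta$-contractible at the origin for every $\beta>0$. At most three controller states are needed, and none if $m\ge4$.*

*Proof.* For the first statement, we show that the branch $\mathcal N$ through zero is unbounded. Otherwise, it is a closed $m$-manifold invariant under $x\mapsto-x$. By transversality, zero is a regular value of the restriction to $\mathcal N$ of almost every linear map $\mathbb R^n\to\mathbb R^m$. The zero set consists of the origin and finitely many pairs $\pm x$, so its cardinality is odd. However, a map from a closed $m$-manifold to $\mathbb R^m$ has mod 2 degree zero. (This is a case of the fixed-point parity theorem for involutions [21].) Theorem 1 now applies.

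For the second statement, $(L,B)$ is controllable for almost every $L$. For $x\ne0$, the maps $L\mapsto\Pi_0Lx$ and $\mathscr A\mapsto\Pi_0\mathscr Ax^d$ are onto $\mathcal W_0^\perp$. Parametric transversality then gives regularity for almost every $(L,\mathscr A)$.

To verify saturation, take a nonzero $w_1\in\mathcal W_0$ and set $w_{j+1}=\mathscr Aw_j^d$. The determinant of $[w_1,\dots,w_n]$ is a polynomial in $\mathscr A$. It is nonzero for the chain $\dot x_{j+1}=x_j^d$, written in a basis starting with $w_1$. Hence it is nonzero almost everywhere.

If $m\ge4$, the same arguments apply to the reduced system, whose coefficients are a surjective linear image of $(L,\mathscr A)$. Propositions 2 and 4 then give static feedback. ∎

Homogeneous systems are never regular, because their Jacobian vanishes at the origin. For full-rank odeco tensors, neither regularity nor saturation needs to be assumed.

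**Proposition 6.** *Let $d\ge3$ be odd, let $f(x)=\mathscr Ax^d$ with $\mathscr A$ full-rank odeco, and let $x^\star\in\mathcal E$. Then (1) is $\beta$-contractible at $x^\star$ for every $\beta>0$ if and only if $(Df(x^\star),B)$ is controllable.*

*Proof.* Necessity follows from Proposition 1. For sufficiency, note that $f$ is a homeomorphism of $\mathbb R^n$ that maps the subspace $\mathcal C=\mathcal W_n$ into itself. The set $f(\mathcal C)$ is closed, and it is open in $\mathcal C$ by invariance of domain. Hence $f(\mathcal C)=\mathcal C$. Since $f(x^\star)\in\mathcal W_0$, we obtain $x^\star\in\mathcal C$, and so $\mathcal C$ is invariant under $Df(x^\star)$. Controllability gives $\mathcal C=\mathbb R^n$, which is saturation.

Identify $\mathbb H$ with the closed unit ball by dropping the last coordinate. The map $y\mapsto|y|f(y)/|f(y)|$, extended by zero at the origin, takes $\overline{\mathcal E}$ homeomorphically onto the closed unit ball of $\mathcal W_0$. Thus $\overline{\mathcal E}$ retracts onto a small disc around $x^\star$ without sending any other point to $x^\star$. Composing $v$ with this retraction supplies the zero-free extension in the proof of Proposition 2, which is the only step there that uses regularity. A $\beta$-seed therefore exists for every $\beta$, and Proposition 3 applies. ∎

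For a single input, put $b_r=u_r^\top B$. At an equilibrium with input $u^\star\ne0$, the modal rates are $d\,(\lambda_r(b_ru^\star)^{d-1})^{1/d}$. The condition of Proposition 6 then says that the numbers $\lambda_rb_r^{d-1}$ are nonzero and distinct.

## VI. Examples

### A. Unstable Modes with a Common Input

Consider $\dot z_r=a_rz_r+\lambda_rz_r^3+u$ for $r=1,\dots,n$, with distinct $a_r>0$ and distinct $\lambda_r>0$. Every nonzero uncontrolled solution escapes in finite time. By polarization, $\mathcal W_n$ is invariant under $\operatorname{diag}(\lambda_r)$. It contains the all-ones vector, so the system is saturating.

The Jacobian is invertible everywhere, and nonzero controlled equilibria of the cubic part have no vanishing coordinate. The system is therefore regular. Its linearization at the origin is controllable. By Proposition 5, one input and three controller states give global contraction at any rate, for every $n\ge2$.

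### B. A Preloaded Elastic Structure

The exact odeco control example of [1] has modal dynamics $\dot z_r=\lambda_r(z_r^3-1)+(Bu)_r$. Here $\lambda=(0.15,-0.30,-0.55)$, and the columns of $B$ are $(1,0,1)^\top$ and $(0,1,1)^\top$. The largest rate certified there for initial states in $[0.92,1.08]^3$ is $0.89$.

The controlled equilibria form the connected, unbounded surface
$$0.15z_1^3-0.30z_2^3+0.55z_3^3=0.40.$$
The cubic form on the left is singular only at the origin and is nonzero at $(1,0,1)$. Hence the system is regular and saturating. At $(1,1,1)$, the modal rates are distinct and every mode is actuated. Theorem 1 gives every rate, from every initial state, with two controller states.

### C. A Bounded Branch

Consider two bistable elements under a common load:
$$\dot z_1=3z_1-z_1^3+u,\qquad\dot z_2=6z_2-2z_2^3-5+u.$$
The controlled equilibria are the zeros of $H=z_1^3-3z_1-2z_2^3+6z_2-5$. Its critical values are $1,-3,-7,-11$, and its cubic part is singular only at the origin and nonzero at $(1,1)$. The system is thus regular and saturating.

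We have $H(-1,1)=1$, while $H<0$ on the boundary of $[-2,0]\times[0,2]$. This square therefore contains a bounded branch with a point on the line $z_1=-1$. At that point, the modal rates are distinct, so the linearization is controllable. Nevertheless, by Proposition 1, no smooth time-invariant controller of any order makes the system globally contracting to that point.

## VII. Conclusion

For saturating, regular polynomial systems with a constant input matrix, two conditions decide global contraction by time-invariant feedback. The linearization must pass the Hautus test, and the target must lie on an unbounded branch of controlled equilibria. When both hold, at most three controller states are needed, regardless of the dimension and the number of inputs.

The controllers constructed here use nested high gains, and the distortion $c_2/c_1$ of their metrics may be very large. The smallest attainable distortion remains to be determined. It also remains open whether static or polynomial feedback suffices under the conditions of Theorem 1, and what replaces the branch condition when regularity fails at infinity.

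## References

[1] X. Mao, A. Dong, and C. Chen, "Contraction analysis and control of polynomial dynamical systems," arXiv:2611.20252, 2026.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] M. Zamani and P. Tabuada, "Backstepping design for incremental stability," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] E. M. Aylward, P. A. Parrilo, and J.-J. E. Slotine, "Stability and robustness analysis of nonlinear systems via contraction metrics and SOS programming," *Automatica*, vol. 44, 2008.

[6] S. Cui, Q. Zhao, G. Li, H. Jardón-Kojakhmetov, and M. Cao, "Linear feedback controller for homogeneous polynomial systems," arXiv:2604.08721, 2026.

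[7] S. Cui, G. Zhang, H. Jardón-Kojakhmetov, and M. Cao, "Tensor-algebraic framework for nonlinear control: Spectral stability analysis and controller design of polynomial systems," arXiv:2611.20679, 2026.

[8] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Math. Ann.*, vol. 272, 1985.

[9] C. Chen, A. Surana, A. M. Bloch, and I. Rajapakse, "Controllability of hypergraphs," *IEEE Trans. Netw. Sci. Eng.*, vol. 8, 2021.

[10] A. A. Agrachev and A. V. Sarychev, "Navier–Stokes equations: Controllability by means of low modes forcing," *J. Math. Fluid Mech.*, vol. 7, 2005.

[11] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[12] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

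[13] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[14] J.-M. Coron, "A necessary condition for feedback stabilization," *Syst. Control Lett.*, vol. 14, 1990.

[15] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Syst. Control Lett.*, vol. 17, 1991.

[16] M.-A. Belabbas and J. Ko, "Dynamic global feedback stabilization: Why do the twist?" arXiv:2404.18380, 2024.

[17] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[18] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[19] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[20] E. H. Spanier, *Algebraic Topology*. McGraw-Hill, 1966.

[21] P. E. Conner and E. E. Floyd, *Differentiable Periodic Maps*. Springer, 1964.
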